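# Characteristic roots of large VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian vector autoregression of fixed order $k$ with $N$ coordinates and $T$ time periods, where $kN/T$ is bounded by an arbitrary constant smaller than one. The error covariance is unknown, the coefficient matrices may be dense and need not commute, and the cointegration rank may be anything from $0$ to $N$. The process is assumed to be at most $I(1)$, with a uniformly stable stationary part. We construct explicit estimators of the cointegration rank and of all power sums of the characteristic roots. These quantities can be of order $N$, while the errors are bounded, with probability tending to one, by a power of $\ln T$. For $N$ proportional to $T$, the rate for the sum of the roots is optimal up to logarithms. For $k=1$, the threshold $N/T=1$ is sharp. The estimators solve a small linear system, obtained from a loop equation for the residual projector of least squares.

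## 1. Introduction

### 1.1. Motivation

The persistence of a vector autoregression (VAR) is described by its characteristic roots. Roots equal to $1$ correspond to stochastic trends, and their number determines the cointegration rank. The remaining roots govern how quickly deviations from equilibrium die out. When the number of series $N$ is fixed, the roots can be read off the estimated coefficients, and the rank is found by the procedure of Johansen (1988, 1995).

Both routes run into trouble when $N$ is comparable with the sample size $T$. The bias of least squares grows with the dimension (Abadir, Hadri and Tzavalis, 1999). Johansen's canonical correlations spread over an interval even in the absence of cointegration, and Onatski and Wang (2018) identified their limiting distribution when the rank is $o(N)$. Bykhovskaya and Gorin (2022) found the fluctuations of the largest correlations and obtained a test of no cointegration, which they later extended to several lags (Bykhovskaya and Gorin, 2023).

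These results concern systems close to $N$ pure random walks. For a rank proportional to $N$, Bykhovskaya and Gorin (2022, Sections 3.2 and 7.4) point out that there are only boundedly many observations per parameter. The coefficients then cannot be estimated consistently, and it is unclear how much of cointegration analysis survives.

Covariance estimation suggests where to look. A large covariance matrix cannot be estimated in this regime either, but the distribution of its eigenvalues can (El Karoui, 2008; Kong and Valiant, 2017). The closest time series result known to us is due to Namdari, Aue and Paul (2025), who build on Liu, Aue and Paul (2015). They allow any limit of $N/T$ in $(0,\infty)$, and treat stationary linear processes whose coefficients and error covariance are Hermitian with a common eigenbasis. Under an identifiability condition, they prove consistency for spectra supported on a known finite grid. A common eigenbasis splits the system into uncorrelated scalar series, and a general VAR has no such decomposition. For the rank, Zhang, Robinson and Yao (2019) obtain consistency when $N=O(T^c)$ with $c<1/2$.

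### 1.2. Results

We show that the characteristic roots $\lambda_1,\dots,\lambda_{kN}$ of a large VAR($k$) can be accessed very precisely through their power sums. Suppose that the errors are Gaussian, that $kN\le(1-\delta)T$, and that the usual $I(1)$ condition holds with constants independent of $N$. Then Theorem 1 and Corollary 2 estimate

$$
\text{the cointegration rank}\qquad\text{and}\qquad \sum_{i=1}^{kN}\lambda_i^m,\quad m=1,2,\dots,
$$

simultaneously, with errors at most a power of $\ln T$. When $N$ is proportional to $T$, the share of cointegrating relationships and the moments of the roots are therefore recovered at the rate $1/N$, up to logarithms. If the roots are real, their whole distribution is estimated consistently.

No sparsity, symmetry or small rank is required, and the estimator is unchanged by invertible linear transformations of the data. For $k=1$ it works for every ratio $T/N>1$. This includes the range $1<T/N<2$, where the largest Johansen correlations equal $1$ identically.

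Proposition 3 describes the limits of such results. The sum of the roots cannot be estimated with vanishing error when $N$ is proportional to $T$. Consistency is impossible when $N/T$ exceeds a constant larger than $1$. Non-analytic functions of the roots, such as their average modulus, cannot in general be estimated consistently.

### 1.3. Techniques

We borrow two ideas from Bykhovskaya and Gorin (2022). The first is to pass to a cyclic lag operator, a device that goes back at least to Anderson (1942). The second is to treat the spectrum of this operator as something that can be moved. They replace it by the spectrum of a random orthogonal matrix, which makes the random walk and white noise models exactly solvable.

We move the spectrum infinitesimally, in a direction that depends on the data and leaves the lagged regressors unchanged. The quadratic part of the Gaussian likelihood does not see this deformation. The normalizing constant does, and the change depends on the coefficients only through the roots. Integration by parts in the manner of Stein (1981) then gives a linear equation for the power sums. It is a relative of the loop equations of random matrix theory (Johansson, 1998), and as far as we know it is new.

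Two of its ingredients are familiar from regressions with many covariates. The trace of the residual projector against a lag measures the bias of least squares in Mikusheva and Sølvsten (2023). The entrywise square of that projector is inverted by Cattaneo, Jansson and Newey (2018) when leverages are below $1/2$. We need a lower bound for a frequency-domain analogue of the latter matrix without such a restriction.

### 1.4. Outline of the paper

The model and the estimator are defined in Section 2, and the results are stated in Section 3. Section 4 isolates the two statements on which the main theorem rests. Section 5 lists open questions. The Appendix contains the proofs.

## 2. Setting

### 2.1. Model

We observe $X_{1-k},\dots,X_T\in\mathbb R^N$ satisfying

$$
\Delta X_t=\mu+\Pi X_{t-1}+\sum_{i=1}^{k-1}\Gamma_i\Delta X_{t-i}+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$

The errors are i.i.d. $\mathcal N(0,\Lambda)$ with $\Lambda$ positive definite, and the initial values are deterministic. All of $\mu,\Pi,\Gamma_i,\Lambda$ are unknown. The characteristic roots are defined by

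$$
\Phi(z)=(1-z)I-\Pi z-\sum_{i=1}^{k-1}\Gamma_i(1-z)z^i,\qquad \det\Phi(z)=\prod_{i=1}^{kN}(1-\lambda_iz).
$$

For $k=1$ they are the eigenvalues of $I+\Pi$. Let $d=N-\operatorname{rank}\Pi$, and fix constants $K\ge1$ and $0<\rho<1$.

**Assumption A.** There are a real invertible matrix $H$ and a matrix polynomial $B(z)$ such that

$$
\Lambda^{-1/2}\Phi(z)H=B(z)\begin{pmatrix}(1-z)I_d&0\\0&I_{N-d}\end{pmatrix}, \tag{2}
$$

with $\|B(z)\|\le K$ and $\|B(z)^{-1}\|\le K$ for $|z|\le1/\rho$. The vectors $\Lambda^{-1/2}\mu$ and $H^{-1}X_t$, $t\le0$, have length at most $T^K$.

The first $d$ coordinates of $H^{-1}X_t$ are stochastic trends, and the others are cointegrating relationships. Condition (2) says that the differences of the former and the levels of the latter form a stable VAR. For fixed $N$ this is the standard $I(1)$ condition (Johansen, 1995, Chapter 4); we require its constants to be uniform. The assumption is invariant under invertible linear transformations of $X_t$, so every $\Lambda$ can occur.

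Under Assumption A exactly $d$ roots equal $1$, and the others have modulus less than $\rho$. Our targets are

$$
\theta_0=d,\qquad \theta_n=\sum_{i:\,\lambda_i\ne1}\lambda_i^n,\quad n\ge1.
$$

### 2.2. Estimation procedure

We take $T$ odd, dropping the last observation if necessary, and set $M=\lceil(\ln T)^2\rceil$. Let $F$ be the cyclic lag operator in $\mathbb R^T$: $(Fy)_t=y_{t-1}$ with $y_0=y_T$. Define the skew-symmetric matrices

$$
\xi_0=\sum_{n=1}^{T-1}\Bigl(1-\frac{2n}T\Bigr)F^n,\qquad \xi_m=F^m-F^{-m},\quad m\ge1.
$$

**Step 1.** Take as regressors the $kN$ coordinates of $X_{t-1},\dots,X_{t-k}$, a constant, a linear trend, and dummies for the first $M$ periods. Let $\widehat Q$ be the $T\times T$ orthogonal projector onto the orthogonal complement of these regressors.

**Step 2.** For a projector $Q$ put

$$
\begin{gathered}
q_a=\operatorname{tr}(QF^a),\qquad G_{mn}=-\tfrac12\operatorname{tr}(Q\xi_mQ\xi_n),\\
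b_0=\tfrac14q_0^2,\qquad b_m=-\sum_{a=1}^mq_aq_{m-a},\quad m\ge1.
\end{gathered}\tag{3}
$$

Evaluate these at $Q=\widehat Q$ for $0\le m,n\le M$, obtaining a matrix $\widehat G$ and a vector $\widehat b$.

**Step 3.** Set $(\widehat\theta_0,\dots,\widehat\theta_M)^\top=\widehat G^{-1}\widehat b$.

The procedure does not use $K$, $\rho$, $H$ or $\Lambda$.

## 3. Asymptotic results

### 3.1. Large $(N,T)$ accuracy of the estimator

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Fix $k,K,\rho$ and $\delta\in(0,1)$. As $T\to\infty$,*

$$
\operatorname{Prob}\Bigl(\widehat G\text{ is invertible and }\max_{0\le n\le M}|\widehat\theta_n-\theta_n|\le(\ln T)^\kappa\Bigr)\to1,
$$

*uniformly over all $N$ with $kN\le(1-\delta)T$ and all models (1) satisfying Assumption A.*

**Corollary 2.** *In the setting of Theorem 1, statements (i) and (ii) hold with probability tending to one.*

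*(i) $|N-\widehat\theta_0-\operatorname{rank}\Pi|\le(\ln T)^\kappa$.*

*(ii) Simultaneously for all $f(z)=\sum_{n\ge0}f_nz^n$ with $\sum_{n\ge1}|f_n|\le1$,*

$$
\Bigl|\sum_{i=1}^{kN}f(\lambda_i)-kNf(0)-\bigl(f(1)-f(0)\bigr)\widehat\theta_0-\sum_{n=1}^Mf_n\widehat\theta_n\Bigr|\le3(\ln T)^\kappa .
$$

*(iii) Suppose also that all roots are real and $N/T$ is bounded away from $0$. Let $\widehat\sigma$ be a probability measure on $[-1,1]$ minimizing*

$$
\max_{1\le n\le M}\Bigl|\int x^n\,d\widehat\sigma-\frac{\widehat\theta_0+\widehat\theta_n}{kN}\Bigr|.
$$

*Then the Wasserstein distance between $\widehat\sigma$ and the empirical distribution of the roots tends to $0$ in probability.*

Part (i) does not require any sample canonical correlation to separate from the others. The constant $\rho$ may be arbitrarily close to $1$ and $\delta$ arbitrarily small, with no relation between the two.

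### 3.2. What cannot be estimated

**Proposition 3.** *Consider the models satisfying Assumption A with $K\ge3$ and $\rho\ge3/4$.*

*(i) Every estimator of $\sum_i\lambda_i$ has, in some model, an error of at least $\frac14\sqrt{N/T}$ with probability at least $3/8$.*

*(ii) If $N>T$, every estimator of $\operatorname{rank}\Pi$ has, in some model, an error of at least $(N-T)/2$ with probability at least $3/8$. The same holds for $\sum_i\lambda_i$.*

*(iii) If $N/T$ is bounded away from $0$, no estimator of $\frac1N\sum_i|\lambda_i|$ is uniformly consistent.*

By (i), only the logarithms can be improved in Corollary 2(ii) when $N$ is proportional to $T$. By (ii), $N/T=1$ is the exact threshold for $k=1$. Part (iii) explains why Corollary 2 deals with analytic functions or real roots.

## 4. Outline of the proofs

### 4.1. Loop equation

Put $s=T/(d+M)$. For $v=(v_0,\dots,v_M)$ write

$$
|v|_s^2=sv_0^2+v_1^2+\dots+v_M^2.
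$$

The central statement is that the true parameters nearly solve the system of Step 3.

**Theorem 4.** *In the setting of Theorem 1 there is an absolute constant $\kappa_1$ such that, with probability tending to one uniformly,*

$$
\Bigl|\widehat b_m-\sum_{n=0}^M\widehat G_{mn}\theta_n\Bigr|\le(\ln T)^{\kappa_1}\cdot\begin{cases}Ts,&m=0,\\ T,&1\le m\le M.\end{cases}
$$

The individual terms on the left can be of order $T^2$. The second statement says that the system is well conditioned.

**Theorem 5.** *In the setting of Theorem 1 there is an absolute constant $\kappa_2$ such that, with probability tending to one uniformly,*

$$
v^\top\widehat Gv\ge(\ln T)^{-\kappa_2}\,T|v|_s^2\qquad\text{for all }v\in\mathbb R^{M+1}.
$$

### 4.2. Sketch of the proofs

We first replace the data by a cyclic version $Y$, whose Fourier coefficients are independent. Let $Q$ be its residual projector, and let $\Xi=Q\xi_mQ$. We choose a skew-symmetric matrix $S$ such that $FSF^{-1}-S$ is the off-diagonal part of $\Xi$ in the Fourier basis. Then we integrate by parts along the vector field $Y\mapsto SY$.

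Because $\Xi$ annihilates the regressors, the derivative of the log-density involves only the diagonal of $\Xi$, paired with the logarithmic derivative of $\Phi$. This gives $\sum_nG_{mn}\theta_n$. The divergence of the field contains no unknown parameters, and its leading part gives $b_m$.

For Theorem 5 we study the matrix of squared moduli of the Fourier entries of a residual projector. We show that its off-diagonal part is, in expectation, close to a nonnegative definite matrix. The diagonal then supplies the lower bound.

Unit roots make several operators in this argument unbounded at low frequencies. They are controlled by the fact that $d$ stochastic trends among the regressors absorb about $d$ of the lowest frequencies.

## 5. Conclusion

In a large Gaussian VAR satisfying a uniform $I(1)$ condition, the cointegration rank and the power sums of the roots can be estimated up to polylogarithmic errors whenever $kN/T$ stays below a constant smaller than one. This holds at every rank.

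The result is asymptotic. We have not optimized $\kappa$ or studied the estimator numerically. We do not derive a limit distribution, which confidence intervals would require. We also do not know whether the factor $k$ in $kN<T$ is necessary for $k\ge2$. Non-Gaussian errors and roots approaching the unit circle are not covered.

## 6. Appendix

### 6.1. Notation and the cyclic model

Positive constants $c,C$ depend only on $k,K,\rho,\delta$, and $T$ is assumed large. We write $x\prec y$ if $|x|\le C(\ln T)^py$ for an *absolute* constant $p$. An event is *very likely* if it fails with probability at most $Ce^{-cM}$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $\sigma_{\min}$ for the smallest singular value, and $A^+=(A^*A)^{-1}A^*$.

We use the Gaussian Poincaré and Efron–Stein inequalities (Boucheron, Lugosi and Massart, 2013) and the equivalence of $L^p$ norms of Gaussian quadratic polynomials (Janson, 1997). We also use the following bound. If $A$ is a centered Gaussian $n\times p$ matrix whose entries have a joint covariance of norm at most $C$, and $D$ is deterministic, then

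$$
\operatorname{Prob}\Bigl(\|DA\|>C'\bigl(\|D\|_2+(\sqrt p+x)\|D\|\bigr)\Bigr)\le e^{-x^2},\qquad x>0. \tag{4}
$$

This combines Chevet's inequality with Gaussian concentration (Vershynin, 2018). The bound on the mean reduces to the i.i.d. case by adding an independent Gaussian matrix and applying Jensen's inequality.

Let $\mathcal J=\{\pm1,\dots,\pm\frac{T-1}2\}$, $z_j=e^{2\pi\mathbf ij/T}$ and $u_j=T^{-1/2}(z_j^{-t})_{t=1}^T$, so that $Fu_j=z_ju_j$. Let $\mathcal P=\sum_{j\in\mathcal J}u_ju_j^*$ be the demeaning projector. For a $T\times T$ matrix $A$, the symbol $A_{jl}$ always means $u_j^*Au_l$. The eigenvalues of $\xi_m$ on the $u_j$ are $\xi_m(z_j)$, where

$$
\xi_0(z)=\frac{1+z}{1-z},\qquad \xi_m(z)=z^m-z^{-m},\quad m\ge1.
$$

Every $\xi_m$ annihilates constants.

Denote the polynomial (2) by $\Psi(z)=\sum_{i=0}^k\Psi_iz^i$. Let $\mathcal E$ be the $T\times N$ matrix with rows $e_t^\top$, where $e_t=\Lambda^{-1/2}\varepsilon_t$. The *cyclic model* is the unique $T\times N$ matrix $Y=\mathcal PY$ with

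$$
\mathcal TY:=\sum_{i=0}^kF^iY\Psi_i^\top=\mathcal P\mathcal E.
$$

Write $\mathcal P\mathcal E=\sum_ju_jg_j^\top$. The vectors $g_j$, $j>0$, are independent standard complex Gaussians, $g_{-j}=\bar g_j$, and

$$
Y=\sum_{j\in\mathcal J}u_j\bigl(\Psi(z_j)^{-1}g_j\bigr)^\top .
$$

Split $Y=(Y^{(1)},Y^{(2)})$ after the first $d$ columns, and put $U=(U^{(1)},U^{(2)})=((I-F)Y^{(1)},Y^{(2)})$. By (2), the covariance of $U$, on the space of matrices with demeaned columns, lies between $K^{-2}$ and $K^2$.

Let $Z=(FY,\dots,F^kY)$. From now on $P=ZZ^+$ and $Q=\mathcal P-P$, and the quantities (3) without hats refer to this $Q$.

We also need a second basis of the column space of $Z$. Let $Z^{(1)}=FY^{(1)}$, and let $Z^{(2)}$ consist of $F^iU^{(1)}$ for $1\le i<k$ and $F^iU^{(2)}$ for $1\le i\le k$. The change of basis from $Z$ to $(Z^{(1)},Z^{(2)})$ and its inverse have norms at most $C$. For an integer $\nu$ with $d+M\le\nu\le T$, define

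$$
Z_\nu=\Bigl(\frac{\sqrt\nu}TZ^{(1)},\ \frac1{\sqrt T}Z^{(2)}\Bigr)=\sum_{j\in\mathcal J}u_j(W_jg_j)^\top .
$$

The $kN\times N$ matrices $W_j$ are deterministic, $W_{-j}=\overline{W_j}$, and

$$
\|W_j\|^2\le Ca_j,\quad a_j:=\frac\nu{j^2}+\frac1T,\qquad \|W_j\|_2^2\le C\Bigl(\frac{\nu^2}{j^2}+1\Bigr). \tag{5}
$$

Finally, put $\nu_*=\min(\nu,\lfloor T/M^2\rfloor)$ and $\mathcal J_\nu=\{j\in\mathcal J:|j|>\nu_*\}$.

### 6.2. Singular values and variances

**Lemma 6.** *Let $A$ be a centered real Gaussian $n\times p$ matrix whose entries have a joint covariance of norm at most $C_0$. Suppose that for each unit $v\in\mathbb R^p$, the covariance of $Av$ has at least $p+\gamma n$ eigenvalues not smaller than $c_0$. Then*

$$
\operatorname{Prob}\bigl(\sigma_{\min}(A)\le x\sqrt n\bigr)\le x^{c_1n},\qquad 0<x\le x_0,
$$

*where $c_1,x_0>0$ depend only on the positive constants $C_0,c_0,\gamma$.*

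*Proof.* Put $R=x^{-\gamma/2}$. By (4), for small $x$ the event $\|A\|>R\sqrt n$ has probability at most $e^{-cR^2n}\le x^n$. Take an $(x/R)$-net of the unit sphere with at most $(3R/x)^p$ points. If $\|A\|\le R\sqrt n$ and $\sigma_{\min}(A)\le x\sqrt n$, then $|Av|\le2x\sqrt n$ for some $v$ in the net. Bounding the Gaussian density by its maximum, this has probability at most $(Cx)^{p+\gamma n}$ for each $v$. The union bound is at most $C^nx^{\gamma n/2}$. ∎

**Lemma 7.** *(a) If $\Theta$ is a deterministic real orthogonal projector of rank at least $(1-\delta/4)T$, then $\operatorname{Prob}(\sigma_{\min}(\Theta Z)\le x\sqrt T)\le x^{cT}$ for $0<x\le c$. In particular, $\mathbb E\|(\Theta Z)^+\|^4\le CT^{-2}$.*

*(b) Let $\Theta$ project onto the frequencies in $\mathcal J_\nu$, with at most two pairs $\pm j$ removed. Then very likely $\sigma_{\min}(\Theta Z_\nu)\ge c$, and hence $\sigma_{\min}(Z_\nu)\ge c$.*

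*(c) Very likely $\|Q\xi_0\|\prec T/(d+M)$.*

*Proof.* (a) Intersecting the range of $\Theta$ with the span of the $u_j$, $|j|>\delta T/16$, can only decrease $\sigma_{\min}(\Theta Z)$. After this, $\Theta$ has rank at least $(1-\delta/2)T$, and the covariance of $\Theta Z$ is bounded.

For a real unit vector $v=(v_1,\dots,v_k)\in\mathbb R^{kN}$, put $v(z)=\sum_iv_iz^i$. The covariance of $Zv$ is circulant, with eigenvalues at least $|v(z_j)|^2/(4K^2)$ for $j\in\mathcal J$. The function $|v(e^{\mathbf i\omega})|^2$ is a nonnegative trigonometric polynomial of degree less than $k$ with mean $1$. Such polynomials form a compact family. The set where one of them is below $c$ therefore consists of at most $k$ arcs, whose total length tends to $0$ uniformly as $c\to0$.

For small $c$ this set contains at most $\delta T/4$ of the $z_j$. By interlacing, the covariance of $\Theta Zv$ has at least $(1-3\delta/4)T-1\ge kN+\delta T/5$ eigenvalues above a positive constant. Lemma 6 applies.

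(b) Let $w=\Theta(Z^{(1)}v^{(1)}+Z^{(2)}v^{(2)})$. By (a), very likely

$$
|w|\ge c\sqrt T\bigl(|v^{(1)}|+|v^{(2)}|\bigr)\qquad\text{for all }v^{(1)},v^{(2)}.
$$

This suffices if $\nu>T/5$. Otherwise let $\Theta_1\le\Theta$ retain only the frequencies $\nu<|j|\le2\nu$. Then $\frac\nu T\Theta_1Z^{(1)}$ is, in an orthonormal basis of the range of $\Theta_1$, a Gaussian matrix with at least $2\nu-4$ rows, $d\le\nu$ columns, and covariance between $c$ and $C$. By (4), very likely $\|Z^{(2)}\|\le C\sqrt T$. So Lemma 6 gives, very likely,

$$
\frac{cT}{\sqrt\nu}|v^{(1)}|\le|\Theta_1Z^{(1)}v^{(1)}|\le|w|+C\sqrt T|v^{(2)}|\le C|w|.
$$

(c) If $d<M$, use $\|\xi_0\|\le T$. Suppose $d\ge M$. Put $\Omega=(\xi_0-\mathcal P)/2$, which has eigenvalues $z_j/(1-z_j)$, so that $Z^{(1)}=\Omega U^{(1)}$. Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0$ carries the frequencies $|j|\le d/4$. Then $\|\Omega_1\|\le CT/d$ and $\|\Omega_1\|_2\le CT/\sqrt d$.

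By (4), very likely $\|\Omega_1U^{(1)}\|\le CT/\sqrt d$. By Lemma 6 with $n=d$ and $p\le d/2$, very likely $|U^{(1)\top}h|\ge c\sqrt d\,|h|$ for all $h$ carried by the frequencies $1\le|j|\le d/4$. A vector $x$ in the range of $Q$ satisfies $U^{(1)\top}\Omega^\top x=0$. Hence

$$
c\sqrt d\,|\Omega_0^\top x|\le|U^{(1)\top}\Omega_1^\top x|\le CT|x|/\sqrt d .
$$

Thus $\|Q\Omega\|\le CT/d$, which proves the claim. ∎

In the rest of this subsection and in Sections 6.3–6.4 we take $\nu=d+M$. Put $s_0=s=T/\nu$ and $s_m=1$ for $m\ge1$. By Lemma 7(c), very likely

$$
\|Q\xi_m\|\prec s_m,\qquad Q_{jj}=|Qu_j|^2\prec\min(1,j^2/\nu^2). \tag{6}
$$

The second bound follows from $Q\xi_0u_j=\xi_0(z_j)Qu_j$ for $|j|\le T/4$, and is trivial for larger $|j|$. Define

$$
\eta_j=\frac\nu{j^2+\nu^2}+\frac1T,\qquad\text{so that}\qquad \sum_{j\in\mathcal J}\eta_j\le C,\quad \eta_j\le\frac2\nu .
$$

Let $\operatorname{Var}_j$ denote the variance with respect to $g_{\pm j}$, the other vectors being fixed.

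**Lemma 8.** *Let $\varphi$ be a polynomial in the entries of $Q$, with differential $d\varphi=\operatorname{tr}(A\,dQ)$. Suppose that $\|A\|\le T^C$ always, and that very likely $\|A\|\prec\alpha$, where $\alpha\ge1$. Then $\mathbb E\operatorname{Var}_j\varphi\prec\alpha^2\eta_j$ and $\operatorname{Var}\varphi\prec\alpha^2$. In particular,*

$$
\operatorname{Var}q_a\prec1,\qquad \operatorname{Var}G_{mn}\prec s_m^2s_n^2,\qquad \mathbb E\operatorname{Var}_j(Q\xi_mQ)_{jj}\prec s_m^2\eta_j, \tag{7}
$$

$$
\mathbb E|Q_{jl}|^2\prec\eta_l,\qquad \mathbb E|(Q\xi_mQ)_{jl}|^2\prec s_m^2\eta_l\qquad(j\ne\pm l). \tag{8}
$$

*Proof.* The differential of the projector is

$$
dQ=-Q\,dZ\,Z^+-(Q\,dZ\,Z^+)^\top, \tag{9}
$$

and the same formula holds with $Z_\nu$ in place of $Z$. Along almost every coordinate line, $Q$ is a bounded rational function and therefore smooth. This justifies the Poincaré inequality here and the integration by parts below.

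By (5) and (9), the squared gradient of $\varphi$ in $g_j$ is at most

$$
C\|A\|^2\,|Qu_j|^2\,a_j\,\|Z_\nu^+\|^2 .
$$

By (6) and Lemma 7(b), this is very likely $\prec\alpha^2\eta_j$. The exceptional event contributes at most $T^Ce^{-cM}$ to the expectation, by Lemma 7(a) and Cauchy–Schwarz. The Poincaré inequality gives the first claim, and Efron–Stein gives the second. Together with (6), they imply (7).

For (8), a change of sign of $g_{\pm l}$ conjugates $Q$ by a reflection that commutes with $F$. Both entries in (8) change sign. They therefore have mean zero given the other vectors, and the first claim applies. ∎

### 6.3. Loop equation for the cyclic model

**Proposition 9.** *For $0\le m\le M$,*

$$
\mathbb E\Bigl[b_m-\sum_{n\ge0}G_{mn}\theta_n\Bigr]\prec Ts_m .
$$

*Proof.* Write $\xi=\xi_m$ and $\Xi=Q\xi Q$, and let $\Xi^{\rm diag}=\sum_j\Xi_{jj}u_ju_j^*$. Put $c_n=(n-\frac{T-1}2)/T$ for $0\le n<T$, extended periodically. For a $T$-th root of unity $\zeta$,

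$$
\widehat c(\zeta):=\sum_{n=0}^{T-1}c_n\zeta^n=\begin{cases}1/(\zeta-1),&\zeta\ne1,\\0,&\zeta=1.\end{cases}
$$

The matrix $S=\sum_{n=0}^{T-1}c_nF^n\Xi F^{-n}$ is real and skew-symmetric, and $S_{jl}=\widehat c(z_j\bar z_l)\Xi_{jl}$. Hence

$$
FS-SF=(\Xi-\Xi^{\rm diag})F .
$$

The density of $Y$ is proportional to $\exp(-\frac12\|\mathcal TY\|_2^2)$, so integration by parts gives

$$
\mathbb E\operatorname{tr}\bigl[(\mathcal TY)^\top\mathcal T(SY)\bigr]=\mathbb E\operatorname{div}(SY). \tag{10}
$$

The derivatives are integrable by (9) and Lemma 7(a). We compute both sides.

**Step 1: the left side.** Since $\Xi F^aY=0$ for $1\le a\le k$, for $1\le i\le k$ we have

$$
(F^iS-SF^i)Y=\sum_{a=1}^iF^{i-a}(\Xi-\Xi^{\rm diag})F^aY=-i\,\Xi^{\rm diag}F^iY .
$$

Thus $\mathcal T(SY)=S\,\mathcal TY-\Xi^{\rm diag}\sum_iiF^iY\Psi_i^\top$. The first term drops out of (10) because $S$ is skew-symmetric. The left side of (10) is therefore

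$$
\mathbb E\sum_j\Xi_{jj}\,g_j^*D_jg_j,\qquad D_j=-z_j\Psi'(z_j)\Psi(z_j)^{-1}.
$$

By (2),

$$
D_j=-z_jB'(z_j)B(z_j)^{-1}+\frac{z_j}{1-z_j}B(z_j)\begin{pmatrix}I_d&0\\0&0\end{pmatrix}B(z_j)^{-1},
$$

so $\|D_j\|_2\le C(\sqrt N+T\sqrt d/|j|)$. The variable $g_j^*D_jg_j$ has mean $\operatorname{tr}D_j$ and variance $\|D_j\|_2^2$. By (7), replacing it with its mean causes a total error

$$
\prec s_m\sum_j\sqrt{\eta_j}\Bigl(\sqrt N+\frac{T\sqrt d}{|j|}\Bigr)\prec Ts_m .
$$

Here we used $\sum_j\sqrt{\eta_j}\le C\sqrt T$ and $d\eta_j\le2$.

Since $\det\Psi$ is a constant multiple of $\det\Phi$,

$$
\operatorname{tr}D_j=\sum_i\frac{\lambda_iz_j}{1-\lambda_iz_j}=\theta_0\frac{\xi_0(z_j)-1}2+\sum_{n\ge1}\theta_nz_j^n .
$$

Skew-symmetry gives $\operatorname{tr}\Xi=0$ and $\operatorname{tr}(\Xi F^n)=\frac12\operatorname{tr}(\Xi\xi_n)=-G_{mn}$ for $n\ge1$. Also $\frac12\operatorname{tr}(\Xi\xi_0)=-G_{m0}$. So the left side of (10) equals $-\mathbb E\sum_{n\ge0}G_{mn}\theta_n$, up to an error $\prec Ts_m$.

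**Step 2: an exact formula for the divergence.** Extend $Q$ to all $T\times N$ matrices by $Q(Y)=Q(\mathcal PY)$. The field $SY$ then depends only on $\mathcal PY$, so its divergence can be computed in the coordinates $Y_{ta}$. Differentiating the factor $Y$ gives $N\operatorname{tr}S=0$. It remains to differentiate $S$.

Let $\mathbf e_t$ be the coordinate vectors of $\mathbb R^T$, and let $Y_a$ be the columns of $Y$. Let $w_{ia}^\top$ be the row of $Z^+$ corresponding to the column $F^iY_a$ of $Z$. Put

$$
R_i=\sum_{a=1}^NF^iY_aw_{ia}^\top,\qquad\text{so that}\qquad\sum_{i=1}^kR_i=P .
$$

By (9),

$$
\frac{\partial\Xi}{\partial Y_{ta}}=-\sum_{i=1}^k\Bigl[QF^i\mathbf e_tw_{ia}^\top\xi Q+\Xi F^i\mathbf e_tw_{ia}^\top+w_{ia}\mathbf e_t^\top F^{-i}\Xi+Q\xi w_{ia}\mathbf e_t^\top F^{-i}Q\Bigr].
$$

Insert this into

$$
\operatorname{div}(SY)=\sum_{r,t,a}c_r\,\mathbf e_t^\top F^r\frac{\partial\Xi}{\partial Y_{ta}}F^{-r}Y_a ,
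$$

sum over $t$ and $a$, and set $n=r+i$. The result is

$$
\operatorname{div}(SY)=-\sum_{i=1}^k\sum_{n=0}^{T-1}c_{n-i}\,\mathcal H_n(R_i),
$$

where

$$
\begin{aligned}
\mathcal H_n(R)={}&q_n\operatorname{tr}(\xi QF^{-n}R)+\operatorname{tr}(\Xi F^n)\operatorname{tr}(F^{-n}R)\\
&+\operatorname{tr}(F^{-n}\Xi F^{-n}R)-\operatorname{tr}(\xi QF^{-n}QF^{-n}R).
\end{aligned}
$$

Now $c_{n-i}=c_n-i/T+\mathbf 1_{n<i}$. For $0\le n<i$, the columns of $F^{i-n}Y$ are among those of $Z$. Hence $QF^{-n}R_i=0$ and $\operatorname{tr}(F^{-n}R_i)=N\mathbf 1_{n=0}$. As $\operatorname{tr}\Xi=0$, it follows that $\mathcal H_n(R_i)=0$ for these $n$. Therefore

$$
\operatorname{div}(SY)=-\sum_nc_n\mathcal H_n(P)+\sum_{i=1}^k\frac iT\sum_n\mathcal H_n(R_i). \tag{11}
$$

**Step 3: the small terms.** For any $A$, the matrix $\frac1T\sum_n\operatorname{tr}(AF^n)F^{-n}$ is the diagonal part of $A$ in the Fourier basis, and has norm at most $\|A\|$. Thus

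$$
\Bigl|\frac1T\sum_n\mathcal H_n(R_i)\Bigr|\le4\|Q\xi\|\,\|R_i\|_1\le4\|Q\xi\|\,\|Y\|_1\|Z^+\| .
$$

We have $\|Y\|_1\le C\sum_jT|g_j|/|j|$, whose $L^2$ norm is $\prec T^{3/2}$. By (6), Lemma 7(a) and Hölder's inequality, the second sum in (11) has expectation $\prec Ts_m$.

In the first sum use

$$
P\xi Q=\xi Q-\Xi,\qquad \operatorname{tr}(F^{-n}P)=T\mathbf 1_{n=0}-1-q_n,\qquad \operatorname{tr}(\Xi F^{-n})=-\operatorname{tr}(\Xi F^n).
$$

The two terms containing $q_n\operatorname{tr}(\Xi F^n)$ cancel, leaving

$$
\begin{aligned}
\sum_nc_n\mathcal H_n(P)={}&\sum_nc_nq_n\operatorname{tr}(\xi QF^{-n})-\sum_j\widehat c(z_j)\Xi_{jj}\\
&+\sum_{j,l}\widehat c(\bar z_j\bar z_l)\bigl[\Xi_{jl}P_{lj}-(P\xi Q)_{lj}Q_{jl}\bigr].
\end{aligned}\tag{12}
$$

The sum of $|\widehat c(\zeta)|$ over all $T$-th roots of unity is $\prec T$. So the second term in (12) has expectation $\prec Ts_m$. The same holds for the part $l=j$ of the third term, because the numbers $z_j^2$ are distinct for odd $T$. The part $l=-j$ vanishes.

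For $l\ne\pm j$ we have $P_{lj}=-Q_{lj}$ and $(P\xi Q)_{lj}=\xi(z_l)Q_{lj}-\Xi_{lj}$. By (8), these terms contribute

$$
\prec T\sum_l\bigl(s_m+|\xi(z_l)|\bigr)\eta_l\prec Ts_m .
$$

For $m=0$ the last step uses $\sum_l|\xi_0(z_l)|\eta_l\prec T/\nu$.

**Step 4: the main term.** Put $h(z)=z\xi(z)$. Passing to the Fourier basis and symmetrizing gives

$$
-\sum_nc_nq_n\operatorname{tr}(\xi QF^{-n})=\frac12\sum_{j\ne l}Q_{jj}Q_{ll}\frac{h(z_j)-h(z_l)}{z_j-z_l}. \tag{13}
$$

The divided difference equals

$$
\sum_{a=0}^mz_j^az_l^{m-a}+\sum_{a=1}^{m-1}z_j^{-a}z_l^{a-m}\quad(m\ge1),\qquad -1+\frac2{(1-z_j)(1-z_l)}\quad(m=0).
$$

Add to (13) the terms $j=l$, defined by these formulas. For $m\ge1$ they total at most $mT$ in modulus. For $m=0$ they total at most $C\sum_jQ_{jj}T^2/j^2$, whose expectation is $\prec Ts_0$ by (6).

For $m\ge1$ the completed sum is $\sum_{a=1}^mq_aq_{m-a}=-b_m$, since $q_{-a}=q_a$. For $m=0$, the symmetry $Q_{jj}=Q_{-j,-j}$ gives $\sum_jQ_{jj}/(1-z_j)=q_0/2$. The completed sum is then $\frac12(-q_0^2+\frac12q_0^2)=-b_0$.

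Thus the right side of (10) equals $-\mathbb Eb_m$ up to an error $\prec Ts_m$. Comparison with Step 1 finishes the proof. ∎

### 6.4. Proof of Theorem 4

Let $\mathcal D\subset\mathbb R^T$ be the span of the constant, the trend and the $M$ dummies. Let $\widetilde Q$ project onto the intersection of $\mathcal D^\perp$ with the range of $Q$. Then $Q-\widetilde Q$ is a projector of rank at most $M+1$.

**Lemma 10.** *Very likely $\|\widehat Q-\widetilde Q\|\le T^{-10}$.*

*Proof.* Let $\widehat Y_t=H^{-1}X_t$, and obtain $\widehat U_t$ from it by differencing the first $d$ coordinates. By (1) and (2), $\widehat U_t$ follows an autoregression with polynomial $B$, intercept $\Lambda^{-1/2}\mu$ and errors $e_t$. The Taylor coefficients $B^{(n)}$ of $B(z)^{-1}$ satisfy $\|B^{(n)}\|\le K\rho^n$. Hence

$$
\widehat U_t=B(1)^{-1}\Lambda^{-1/2}\mu+\sum_{n=0}^{t-1}B^{(n)}e_{t-n}+O(T^C\rho^t).
$$

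Row $t$ of $U$ is $\sum_{n\ge0}B^{(n)}(e_{t-n}-\bar e)$, with indices taken modulo $T$ and $\bar e$ the average error. On the very likely event $\max_t|e_t|\le T$, the two expressions differ by a vector independent of $t$, plus $O(T^C\rho^t)$.

Summing the first $d$ coordinates backwards from $t=T$, we find that $\widehat Y_t$ and row $t$ of $Y$ differ by an affine function of $t$, plus $O(T^C\rho^t)$.

Let $\widehat Z$ be the matrix of the $k$ lags of $\widehat Y_t$, and let $\Theta$ project onto $\mathcal D^\perp$. Then $\|\Theta(\widehat Z-Z)\|\le T^C\rho^M$, which is smaller than any power of $1/T$. By Lemma 7(a), very likely $\sigma_{\min}(\Theta Z)\ge c\sqrt T$. The projectors onto the column spaces of $\Theta\widehat Z$ and $\Theta Z$ therefore differ by at most $T^{-10}$. These projectors are $\Theta-\widehat Q$ and $\Theta-\widetilde Q$. ∎

*Proof of Theorem 4.* Replacing $Q$ by $\widetilde Q$ changes $q_a$ by at most $M+1$. It changes $G_{mn}$ by at most $(M+1)\|Q\xi_mQ\|\|Q\xi_nQ\|$. Combine this with (6), Lemma 10, and Chebyshev's inequality applied to (7). With probability tending to one, for all $0\le a,m,n\le M$,

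$$
\operatorname{tr}(\widehat QF^a)-\mathbb Eq_a\prec1,\qquad \widehat G_{mn}-\mathbb EG_{mn}\prec s_ms_n .
$$

Since $|q_a|\le T$ and $\operatorname{Var}q_a\prec1$, we get $\widehat b_m-\mathbb Eb_m\prec T$. Moreover, $s_n|\theta_n|\le T$ for every $n\ge0$, so

$$
\sum_{n=0}^M(\widehat G_{mn}-\mathbb EG_{mn})\theta_n\prec Ts_m .
$$

Finally, $\sum_{n>M}|G_{mn}\theta_n|\le T^C\rho^M$. Proposition 9 now gives the theorem. ∎

### 6.5. Proof of Theorem 5

Here $\nu$ is again an arbitrary integer in $[d+M,T]$. It will be chosen at the end, and until then no constant or exponent depends on it.

Let $\Theta$ project onto the frequencies $\mathcal J_\nu$, and let $Q^\circ$ project onto the intersection of the ranges of $\Theta$ and $Q$. Put $L=\nu/\nu_*$, so that $1\le L\le2M^2$.

**Lemma 11.** *The matrix $\mathcal A=(\mathbb E|Q^\circ_{jl}|^2)_{j,l\in\mathcal J_\nu}$ satisfies $\mathcal A\ge cL^{-4}I$.*

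*Proof.* Let $\epsilon=L/\sqrt\nu$. Either $L=1$ and $\nu\ge M$, or $\nu\ge\lfloor T/M^2\rfloor$. So $\epsilon L^p\to0$ uniformly for each fixed $p$. By (5), for $j\in\mathcal J_\nu$,

$$
a_j\le2\epsilon^2,\qquad \|W_j\|_2\le CL,\qquad \sum_{j\in\mathcal J_\nu}a_j\le3L .
$$

Put $x_j=W_jg_j$ and $\Sigma=\sum_{j\in\mathcal J_\nu}x_jx_j^*$, a real symmetric matrix. Then

$$
\overline{Q^\circ_{jl}}=\mathbf 1_{j=l}-x_j^*\Sigma^{-1}x_l .
$$

Fix $j\ne\pm l$, and let $R$ be the inverse of $\Sigma$ with the terms $\pm j,\pm l$ removed. By Lemma 7(b), very likely $\|R\|\le C$. The complementary event contributes less than any power of $1/T$ to the expectations below, so we condition on such an $R$.

By the Woodbury formula, the $4\times4$ matrix $(\overline{Q^\circ_{\alpha\beta}})$ with $\alpha,\beta\in\{j,-j,l,-l\}$ equals $(I+\mathsf C)^{-1}$, where $\mathsf C_{\alpha\beta}=x_\alpha^*Rx_\beta$. The conditional mean of $\mathsf C$ is

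$$
\mathsf C_0=\operatorname{diag}(\tau_j,\tau_j,\tau_l,\tau_l),\qquad \tau_j=\operatorname{tr}(W_j^*RW_j)\le CL^2 .
$$

The entries of $\mathsf C-\mathsf C_0$ are centered Gaussian quadratic forms. Their $L^4$ norms are at most

$$
C\|W_\alpha^*RW_\beta\|_2\le CL\min(a_\alpha,a_\beta)^{1/2}\le CL(a_\alpha a_\beta)^{1/4}\le CL\epsilon . \tag{14}
$$

Also $\|(I+\mathsf C)^{-1}-(I+\mathsf C_0)^{-1}\|\le\|\mathsf C-\mathsf C_0\|$ and $Q^\circ_{jj}\ge(1+\mathsf C_{jj})^{-1}$. With Jensen's inequality, these give

$$
\mathcal A_{jj}\ge cL^{-4},\qquad \mathcal A_{j,-j}\le CL^2\epsilon^2. \tag{15}
$$

Now split $\mathsf C$ into $2\times2$ blocks $\mathsf C^{11},\mathsf C^{12},\mathsf C^{21},\mathsf C^{22}$. The upper right block of $(I+\mathsf C)^{-1}$ is

$$
-(I+\mathsf C^{11})^{-1}\,\mathsf C^{12}\,\bigl[(I+\mathsf C)^{-1}\bigr]^{22}.
$$

The outer factors have norm at most $1$. They are within $\|\mathsf C-\mathsf C_0\|$ of the scalars $(1+\tau_j)^{-1}$ and $(1+\tau_l)^{-1}$. Hence

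$$
|Q^\circ_{jl}|^2=\frac{|x_j^*Rx_l|^2}{(1+\tau_j)^2(1+\tau_l)^2}+O\bigl(\|\mathsf C-\mathsf C_0\|\,\|\mathsf C^{12}\|^2\bigr).
$$

By (14), the conditional expectation of this is

$$
\frac{\|W_j^*RW_l\|_2^2}{(1+\tau_j)^2(1+\tau_l)^2}+O\bigl(\epsilon L^3\sqrt{a_ja_l}\bigr). \tag{16}
$$

The matrix $R-\Sigma^{-1}$ has rank at most $4$ and bounded norm. Replacing $R$ by $\Sigma^{-1}$ therefore changes $\tau_j$ by $O(a_j)$, and changes $\|W_j^*RW_l\|_2$ by $O(\sqrt{a_ja_l})$. By (14), both changes are absorbed in the error term of (16).

Define the Hermitian matrices

$$
V_j=\mathbf 1_{\|\Sigma^{-1}\|\le C}\;\frac{\Sigma^{-1/2}W_jW_j^*\Sigma^{-1/2}}{\bigl(1+\operatorname{tr}(W_j^*\Sigma^{-1}W_j)\bigr)^2},
$$

and let $\mathcal B_{jl}=\mathbb E\operatorname{tr}(V_jV_l)$. The matrix $\mathcal B$ is a Gram matrix, so $\mathcal B\ge0$. We have shown that

$$
|\mathcal A_{jl}-\mathcal B_{jl}|\le C\epsilon L^3\sqrt{a_ja_l},\qquad j\ne\pm l .
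$$

As in (14), $\mathcal B_{j,\pm j}\le CL^2\epsilon^2$. Together with (15) and $\sum_ja_j\le3L$, this yields

$$
\|\mathcal A-\operatorname{diag}(\mathcal A)-\mathcal B\|\le C\epsilon L^4 .
$$

Thus $\mathcal A\ge(cL^{-4}-C\epsilon L^4)I$. Since $\epsilon L^8\to0$, the lemma follows. ∎

*Proof of Theorem 5.* Put $r=T/\nu\ge1$, and define $|v|_r$ as in Section 4.1 with $r$ in place of $s$. Let $\xi_v=\sum_{n=0}^Mv_n\xi_n$, and let $G^\circ$ be the matrix (3) for $Q^\circ$. Then $v^\top G^\circ v=\frac12\|Q^\circ\xi_vQ^\circ\|_2^2$. By Lemma 11,

$$
\mathbb E\,v^\top G^\circ v=\frac12\sum_{j,l}\overline{\xi_v(z_j)}\,\mathcal A_{jl}\,\xi_v(z_l)\ge cL^{-4}\,\mathcal I(v),\qquad \mathcal I(v):=\sum_{j\in\mathcal J_\nu}|\xi_v(z_j)|^2 .
$$

**Step 1: a lower bound on $\mathcal I(v)$.** We have

$$
(1-\cos\omega)\,\xi_v(e^{\mathbf i\omega})=\mathbf i\sum_{n=1}^{M+1}\pi_n\sin n\omega .
$$

Here $\pi_1=v_0+2v_1-v_2$ and $\pi_n=2v_n-v_{n-1}-v_{n+1}$ for $n\ge2$, with $v_{M+1}=v_{M+2}=0$. Solving these relations downwards from $n=M+1$ gives $|v|\le CM^3|\pi|$.

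The squared moduli of this sine polynomial over all frequencies sum to $T|\pi|^2/2$. The frequencies outside $\mathcal J_\nu$ contribute at most $2\nu_*(M+1)|\pi|^2\le T|\pi|^2/4$. Hence $T|v|^2\prec\mathcal I(v)$.

Next, $\sum_{j\in\mathcal J_\nu}|\xi_0(z_j)|^2\ge cT^2/\nu_*\ge cTr$. The triangle inequality gives

$$
cTrv_0^2\le2\,\mathcal I(v)+4T|v|^2\prec\mathcal I(v).
$$

Altogether,

$$
T|v|_r^2\prec\mathbb E\,v^\top G^\circ v . \tag{17}
$$

**Step 2: concentration.** Put $r_0=r$ and $r_m=1$ for $m\ge1$. Deterministically, $\|\Theta\xi_m\|\prec r_m$. Repeat the argument of Lemma 8 for $\Theta Z_\nu$, using only $|Q^\circ u_j|\le1$ and Lemma 7(a,b). It gives

$$
\operatorname{Var}G^\circ_{mn}\prec r_m^2r_n^2\sum_{j\in\mathcal J_\nu}a_j\prec r_m^2r_n^2 .
$$

By Chebyshev's inequality, with probability tending to one and for all $v$,

$$
v^\top(G^\circ-\mathbb EG^\circ)v\prec\sum_nr_n^2v_n^2\le\frac T\nu|v|_r^2 . \tag{18}
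$$

**Step 3: return to the data.** Let $Q^\dagger$ project onto the intersection of $\mathcal D^\perp$ with the range of $Q^\circ$. Then $Q^\dagger\le\widetilde Q$, and $Q^\circ-Q^\dagger$ has rank at most $M+1$. Hence

$$
\|\widetilde Q\xi_v\widetilde Q\|_2\ge\|Q^\dagger\xi_vQ^\dagger\|_2\ge\|Q^\circ\xi_vQ^\circ\|_2-2\sqrt{M+1}\,\|\Theta\xi_v\| .
$$

The square of the last term is $\prec\frac T\nu|v|_r^2$. By Lemma 10, replacing $\widetilde Q$ with $\widehat Q$ costs even less.

Combining this with (17) and (18), we obtain an absolute constant $p\ge1$, independent of $\nu$, such that with probability tending to one

$$
v^\top\widehat Gv\ge\Bigl((\ln T)^{-p}-\frac{(\ln T)^p}\nu\Bigr)T|v|_r^2\qquad\text{for all }v .
$$

Choose $\nu=d+\lceil(\ln T)^{2p+1}\rceil$. It lies in $[d+M,T]$ because $d\le(1-\delta)T$. Then $s\prec r$, and the theorem follows. ∎

### 6.6. Proofs of Theorem 1 and Corollary 2

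*Proof of Theorem 1.* Work on the events of Theorems 4 and 5, on which $\widehat G$ is invertible. Let $\theta=(\theta_0,\dots,\theta_M)^\top$ and $v=\widehat\theta-\theta$, so that $\widehat Gv=\widehat b-\widehat G\theta$. Since $s\ge1$,

$$
T|v|_s^2\prec v^\top\widehat Gv\prec T\Bigl(s|v_0|+\sum_{n=1}^M|v_n|\Bigr)\prec T\sqrt s\,|v|_s .
$$

Thus $|v|_s\prec\sqrt s$, and so $v_0\prec1$.

For $m\ge1$ we have $|\widehat G_{m0}|\le\|\xi_0\|_1\prec T$. Theorem 4 then gives

$$
\sum_{n=1}^M\widehat G_{mn}v_n\prec T,\qquad 1\le m\le M .
$$

By Theorem 5, the inverse of $(\widehat G_{mn})_{m,n\ge1}$ has norm $\prec1/T$. Hence $v_n\prec1$ for all $n$. ∎

*Proof of Corollary 2.* Part (i) is the case $n=0$ of the theorem. Part (ii) follows from $|\theta_n|\le kN\rho^n$ for $n\ge1$ and the identity

$$
\sum_if(\lambda_i)=kNf(0)+\bigl(f(1)-f(0)\bigr)\theta_0+\sum_{n\ge1}f_n\theta_n .
$$

In (iii), the empirical distribution of the roots is one of the candidates. Its first $M$ moments therefore differ from those of $\widehat\sigma$ by at most $4(\ln T)^\kappa/(kN)$, which tends to $0$. The $1$-Lipschitz functions on $[-1,1]$ vanishing at $0$ form a compact family, so finitely many polynomials approximate all of them to any given accuracy. The claim follows. ∎

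### 6.7. Proof of Proposition 3

All models below have $\mu=0$, $\Gamma_i=0$ and zero initial values. Any model $X_t=AX_{t-1}+\varepsilon_t$ with $\Lambda=I$ and $\|A\|\le1/2$ satisfies Assumption A, with $B(z)=I-Az$.

We use the two-point argument. Suppose two laws are at total variation distance $\tau$, and the target differs by $2x$ between them. Then under one of them any estimator errs by at least $x$ with probability at least $(1-\tau)/2$.

(i) Compare $A=0$ with $A=aI$, where $a=\frac12(NT)^{-1/2}$. The Kullback–Leibler divergence is at most $a^2NT/2=1/8$, so Pinsker's inequality gives $\tau\le1/4$. The sums of the roots differ by $Na=\frac12\sqrt{N/T}$.

(ii) Let $\alpha_t\in\mathbb R^T$ be standard Gaussian white noise. Independently, let $\beta_t\in\mathbb R^{N-T}$ be either standard Gaussian white noise or a standard Gaussian random walk. For an $(N-T)\times T$ matrix $D$, put

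$$
X_t=(\alpha_t,\ \beta_t+D\alpha_t).
$$

By linear invariance, both models satisfy Assumption A for every $D$. Their ranks differ by $N-T$, and so do their sums of roots.

Now give $D$ independent $\mathcal N(0,\sigma^2)$ entries. The $T\times T$ matrix $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_T)$ is almost surely invertible. With $\boldsymbol\beta=(\beta_1,\dots,\beta_T)$, the data are thus equivalent to the pair $(\boldsymbol\alpha,\ D+\boldsymbol\beta\boldsymbol\alpha^{-1})$. As $\sigma\to\infty$, its total variation distance from $(\boldsymbol\alpha,D)$ tends to $0$ under either hypothesis, by dominated convergence. For large $\sigma$ the two mixtures therefore have $\tau\le1/4$. The resulting bound on the average over $D$ holds for some fixed $D$.

(iii) Let $J$ have ones just above the diagonal and zeros elsewhere. Let $E$ have a single one, in position $(N,1)$. Compare $A=J/2$ with $A=(J+E/T)/2$, both of norm at most $1/2$. In the first model every coordinate has variance at most $4/3$, so the divergence is at most $1/(6T)$. All roots of the first model are zero. The second has $N$ roots of modulus $\frac12T^{-1/N}$, which tends to $\frac12$. ∎

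## References

Abadir, K. M., Hadri, K. and Tzavalis, E. (1999). The influence of VAR dimensions on estimator biases. *Econometrica* 67.

Anderson, R. L. (1942). Distribution of the serial correlation coefficient. *Annals of Mathematical Statistics* 13.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. *Annals of Statistics* 50. arXiv:2006.14179.

Bykhovskaya, A. and Gorin, V. (2023). Asymptotics of cointegration tests for high-dimensional VAR($k$). arXiv:2202.07150.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Annals of Statistics* 36.

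Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johansen, S. (1988). Statistical analysis of cointegration vectors. *Journal of Economic Dynamics and Control* 12.

Johansen, S. (1995). *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Mathematical Journal* 91.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45.

Liu, H., Aue, A. and Paul, D. (2015). On the Marčenko–Pastur law for linear time series. *Annals of Statistics* 43.

Mikusheva, A. and Sølvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Namdari, J., Aue, A. and Paul, D. (2025). Spectral estimation for high-dimensional linear processes. arXiv:2504.10257.

Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. *Econometrica* 86.

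Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. *Journal of the American Statistical Association* 114.
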